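\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\h}{\bm{h}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\J}{\mathcal{J}}

\title{Sparse Solutions of Polyhedrally Constrained $L_p$ Problems:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the minimization of $\|\x\|_p^p$ under the constraint $\|A\x-\bm{b}\|_q\leq\sigma$, where $0\leq p<1$ and $q\in\{1,\infty\}$. Yang, Chen and Xiang showed that, for all sufficiently small $p>0$, the solution set does not depend on $p$ and consists of sparsest feasible points. We give a self-contained proof of this theorem that takes less than a page and uses only calculus in one variable. The proof applies to every nonempty polyhedron, and it shows that the solution set changes only finitely many times as $p$ runs through $(0,1)$. In addition, we correct a constant in their explicit estimate of how small $p$ should be. An example shows that the correction is needed and that the corrected estimate can be attained.
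\end{abstract}

\section{Introduction}

In this paper, we examine how the optimal solutions of the constrained $L_p$-$L_q$ problem
\begin{equation}\label{lplq}
\min_{\x\in\R^n}~~\|\x\|_p^p:={\textstyle\sum_{i=1}^n}|x_i|^p
\qquad\text{s.t.}\qquad \|A\x-\bm{b}\|_q\leq\sigma
\end{equation}
depend on the exponent $p$. Here $A\in\R^{m\times n}$, $\bm{b}\in\R^m$, $\sigma\geq0$, $0\leq p<1$ and $q\in\{1,\infty\}$. For $p=0$, the objective is $\|\x\|_0$, the number of nonzero entries of $\x$. The constraint says that $\bm{u}^{\top}(A\x-\bm{b})\leq\sigma$ for all $\bm{u}\in\{-1,1\}^m$ if $q=1$, and for all signed coordinate vectors $\bm{u}$ if $q=\infty$. Hence \eqref{lplq} is an instance of
\begin{equation}\label{poly}
\min_{\x\in\R^n}~~\|\x\|_p^p \qquad\text{s.t.}\qquad C\x\leq\bm{d},
\end{equation}
with $C\in\R^{k\times n}$ and $\bm{d}\in\R^k$. Our only standing assumption is that a feasible point exists. The solution set of \eqref{poly}, written $\SOL(p)$, is then nonempty, because the objective is continuous and coercive for $p>0$ and takes finitely many values for $p=0$.

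Since $\|\x\|_p^p\to\|\x\|_0$ as $p\downarrow0$, one expects a small positive exponent to produce sparsest solutions. Fung and Mangasarian \cite{FM} proved a result of this kind for bounded systems of linear equalities and inequalities. Peng, Yue and Li \cite{PYL} treated the constraint $A\x=\bm{b}$ and gave an explicit threshold for $p$, and You, Huang and Wang \cite{YHW} treated finite unions of polytopes. Yang, Chen and Xiang went further and showed that the solution set eventually stops moving. Their main theorem \cite[Theorem 2.2]{YCX} states that there are numbers $0<\overline{p}<p^*\leq1$ for which
\begin{align}
\SOL(p)&\subseteq\SOL(0) &&\text{for all } p\in(0,p^*), \label{incl}\\
\SOL(p)&=\SOL(\overline{p}) &&\text{for all } p\in(0,\overline{p}]. \label{stab}
\end{align}
They prove it for \eqref{lplq} with $q=1$ and remark that it extends to other polyhedral constraints. We know of no other published proof of the full statement. The closest later work is that of Nakhleh and Nowak \cite[Theorem 3.2]{NN} on interpolation by univariate ReLU networks. They use Bauer's maximum principle to reduce their problem to the vertices of a cube. They then obtain the analogue of \eqref{incl}, as well as uniqueness, up to symmetries, for all but finitely many $p$.

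We prove the following results for problem \eqref{poly}, with \textit{no} further condition on $C$ and $\bm{d}$.
\begin{itemize}
\item[(i)] Finitely many points cut $(0,1)$ into open intervals on each of which $\SOL(p)$ is a fixed finite set. This contains \eqref{stab}.
\item[(ii)] On the first of these intervals, $\SOL(p)\subseteq\SOL(0)$. This is \eqref{incl}.
\item[(iii)] The explicit formula for $p^*$ in \cite[Theorem 2.3]{YCX} is valid once one of its constants is changed, and it can fail without this change.
\end{itemize}

The proof in \cite{YCX} splits $\R^n$ into orthants and uses the theory of extreme points to obtain finitely many candidate solutions. It derives \eqref{incl} by a subsequence argument. For \eqref{stab}, it decides which of two equally sparse candidates is better for small $p$, by means of Taylor expansions, Newton's identities and Vi\`ete's formulas. It then shows that the solution sets are nested, and finally excludes an infinite increasing chain of them. We keep the idea of comparing finitely many candidates in pairs, but need none of these tools. A solution is determined by its zero entries and active constraints, which gives finiteness directly. There is no need to decide which of two candidates is better, since it suffices that they tie either always or finitely often. Finally, when \eqref{stab} is proved \textit{first}, \eqref{incl} follows by letting $p\downarrow0$ in a single inequality.

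Section \ref{secpro} contains the proofs of (i)--(iii) and ends with an example. Section \ref{secconc} offers some closing comments.

\paragraph{Notation and Preliminaries}
We write $\supp(\x):=\{i:x_i\neq0\}$, and $A_{\J}$ stands for the matrix of the columns of $A$ with indices in $\J$. The \textit{zero pattern} $\Z(\x)\subseteq\{1,\dots,n+k\}$ of $\x\in\R^n$ is the set of positions at which the vector $(\x,\,C\x-\bm{d})\in\R^{n+k}$ vanishes. We also set
\begin{equation*}
\V:={\textstyle\bigcup_{0<p<1}}\,\SOL(p).
\end{equation*}
Statements in \cite{YCX} are quoted and numbered as in its arXiv version.

\section{Properties of solutions of problem \eqref{poly}}\label{secpro}

The main theorem rests on two short lemmas. In the first one, the exponent is fixed and the point moves.

\begin{lemma}\label{lempattern}
Let $0<p<1$ and $\x\in\SOL(p)$. If $\y\in\R^n$ satisfies $\Z(\y)\supseteq\Z(\x)$, then $\y=\x$. Consequently, $\V$ has at most $2^{n+k}$ elements.
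\end{lemma}

\begin{proof}
Let $\h:=\y-\x$. Each entry of $\big(\x+t\h,\,C(\x+t\h)-\bm{d}\big)$ is an affine function of $t$. The entries indexed by $\Z(\x)$ vanish at $t=0$ and $t=1$, hence for all $t$, and the other entries keep their signs for $t$ near $0$. For such $t$, the point $\x+t\h$ is therefore feasible and has the same support as $\x$. Thus $f(t):=\|\x+t\h\|_p^p$ is smooth near $0$ and has a local minimum there, so that
\begin{equation*}
0\leq f''(0)=p(p-1){\textstyle\sum_{i\in\supp(\x)}}|x_i|^{p-2}h_i^2.
\end{equation*}
Since $p(p-1)<0$ and $\h$ vanishes outside $\supp(\x)$, we get $\h=0$. In particular, distinct points of $\V$ have distinct zero patterns.
\end{proof}

The second lemma is classical; see Laguerre \cite{Lag} or \cite[Part V, Chapter 1]{PS}. We include its proof.

\begin{lemma}\label{lemrolle}
Let $g(p)=\sum_{j=1}^N c_je^{\alpha_jp}$ with real $c_j$ and $\alpha_j$. If $g$ has infinitely many real zeros, then $g\equiv0$.
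\end{lemma}

\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. The derivative of $e^{-\alpha_Np}g(p)$ is a sum of the same form with $N-1$ terms. It has infinitely many zeros by Rolle's theorem, so it vanishes identically. Hence $e^{-\alpha_Np}g(p)$ is constant, and the constant is $0$ because $g$ has a zero.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thmmain}
There are numbers $0=p_0<p_1<\cdots<p_L=1$ with the following properties.
\begin{itemize}
\item[{\rm(i)}] On each interval $(p_{l-1},p_l)$, the set $\SOL(p)$ is finite and does not depend on $p$.
\item[{\rm(ii)}] For every $p\in(0,p_1)$, we have $\SOL(p)\subseteq\SOL(0)$.
\end{itemize}
In particular, \eqref{incl} and \eqref{stab} hold for any choice of $0<\overline{p}<p^*\leq p_1$.
\end{theorem}

\begin{proof}
\textit{Statement (i)}. For $\x,\y\in\V$, let $g_{\x,\y}(p):=\|\x\|_p^p-\|\y\|_p^p$. Since $\emptyset\neq\SOL(p)\subseteq\V$ and all points of $\V$ are feasible,
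\begin{equation}\label{signs}
\SOL(p)=\big\{\x\in\V:\ g_{\x,\y}(p)\leq0\ \text{ for all }\y\in\V\big\},\qquad 0<p<1.
\end{equation}
By Lemma \ref{lempattern}, there are finitely many functions $g_{\x,\y}$. Each has the form in Lemma \ref{lemrolle}, because $|a|^p=e^{p\ln|a|}$ for $a\neq0$. So those that are not identically zero have, together, finitely many zeros $p_1<\cdots<p_{L-1}$ in $(0,1)$. By continuity, every $g_{\x,\y}$ has a constant sign (positive, negative or zero) on each $(p_{l-1},p_l)$, and \eqref{signs} gives the claim.

\textit{Statement (ii)}. Let $\x$ be optimal for some exponent in $(0,p_1)$, and let $\y$ be any feasible point. By statement (i), $\|\x\|_p^p\leq\|\y\|_p^p$ for \textit{all} $p\in(0,p_1)$. Letting $p\downarrow0$ gives $\|\x\|_0\leq\|\y\|_0$.
\end{proof}

The proof of \cite[Theorem 2.2]{YCX} is now complete, and nothing below is needed for it.

\begin{remark}[\textbf{Origin of the ingredients}]
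It is well known that concavity confines $L_p$ minimizers to finitely many vertices; see \cite{FM,GJY,PYL,YCX}. The second-derivative test in Lemma \ref{lempattern} appears in the proof of \cite[Theorem 2.1(ii)]{YCX}, where it is applied along null vectors of $A$ to bound the size of the support. We combine it with the description of a vertex by its active constraints, familiar from linear programming. The observation that finitely many candidates leave only finitely many exceptional exponents is made in \cite{NN} for the problem studied there. Our contribution is the arrangement of these ingredients, which replaces Lemma 2.2, Proposition 2.1, Lemmas 2.3 and 2.4 (with Appendices A and B) and the three-stage proof of Theorem 2.2 in \cite{YCX}.
\end{remark}

\begin{remark}[\textbf{Comments on Theorem \ref{thmmain}}]
The same proof covers a finite union of polyhedra. Let $C$ and $\bm{d}$ list the inequalities of all the pieces. Then feasibility depends only on the signs of the entries of $C\x-\bm{d}$, and these signs are preserved in the proof of Lemma \ref{lempattern}.

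On the other hand, \eqref{stab} fails for $q=2$. Take $A=I_2$, $\bm{b}=(2,3)^{\top}$ and $\sigma=1$, so that the feasible set is a disc in the open positive quadrant. For $0<p<1$, a minimizer lies on the circle and satisfies the Lagrange condition $(x_1/x_2)^{p-1}=(2-x_1)/(3-x_2)$. A point that is optimal for two different exponents would have $x_1=x_2$, and then $2-x_1=3-x_1$. The solution sets are therefore pairwise disjoint.
\end{remark}

We turn to an explicit value of $p^*$, for which we follow the argument of \cite[Theorem 1]{PYL} and \cite[Theorem 2.3]{YCX}. If $0$ is feasible, then $\SOL(p)=\{0\}$ for every $p$, so we exclude this case.

\begin{theorem}\label{thmpstar}
Let $\z\in\SOL(0)$ with $s:=\|\z\|_0\geq1$. Let $r\geq\|\z\|_\infty$, and let $\tilde r>0$ be a lower bound for the absolute values of the nonzero entries of the points of $\V$. Then $r\geq\tilde r$, and \eqref{incl} holds with
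\begin{equation}\label{pstar}
p^*:=\min\left\{1,\ \frac{\ln(1+1/s)}{\ln(r/\tilde r)}\right\},
\end{equation}
where $p^*:=1$ if $r=\tilde r$.
\end{theorem}

\begin{proof}
For $0<p<1$ and $\x\in\SOL(p)$, we have
\begin{equation*}
s\,\tilde r^{\,p}\leq\|\x\|_0\,\tilde r^{\,p}\leq\|\x\|_p^p\leq\|\z\|_p^p\leq s\,r^p.
\end{equation*}
Hence $r\geq\tilde r$. If $p<p^*$, then $\|\x\|_0\leq s(r/\tilde r)^p<s+1$, and so $\|\x\|_0=s$.
\end{proof}

\begin{remark}[\textbf{Choice of $\tilde r$ and $r$}]
Consider \eqref{lplq} with $q=1$. In \cite{YCX}, $\tilde r$ is the smallest absolute value of a nonzero entry among the extreme points of the intersections of the feasible set with the closed orthants. This choice is admissible, since every $\x\in\V$ is such an extreme point. Indeed, if $\x$ is the midpoint of two feasible points $\y$ and $\y'$ of one closed orthant, then $\Z(\y)\supseteq\Z(\x)$, and Lemma \ref{lempattern} gives $\y=\x$.

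As for $r$, the columns of $A$ indexed by $\supp(\z)$ are linearly independent, because otherwise a move along a null vector would remove an entry of $\z$ without changing $A\z$. Moreover, $\|A\z\|_2\leq\|A\z-\bm{b}\|_1+\|\bm{b}\|_2\leq\sigma+\|\bm{b}\|_2$. Since $\|\z\|_\infty\leq\|\z\|_2$, we may take
\begin{equation}\label{defr}
r=\frac{\sigma+\|\bm{b}\|_2}{\sqrt{\lambda_s}},\qquad
\lambda_s:=\min\big\{\lambda_{\min}(A_{\J}^{\top}A_{\J}):\ |\J|=\mathrm{rank}(A_{\J})=s\big\},
\end{equation}
where $\lambda_{\min}$ denotes the smallest eigenvalue. In \cite[Theorem 2.3]{YCX}, the smallest nonzero eigenvalue $\lambda^*$ of $A^{\top}A$ stands in place of $\lambda_s$. However, $\lambda_s$ can be smaller than $\lambda^*$ when $A$ has a nontrivial null space.
\end{remark}

We end the section with an example that illustrates both theorems and shows that $\lambda^*$ cannot be used in \eqref{defr}.

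\begin{example}
Consider \eqref{lplq} with
\begin{equation*}
A=\begin{bmatrix}4&0&1\\0&4&1\end{bmatrix},\qquad
\bm{b}=\begin{bmatrix}4\\4\end{bmatrix},\qquad \sigma=0,\qquad q=1.
\end{equation*}
The feasible set is the line $\{(1-t,\,1-t,\,4t)^{\top}:t\in\R\}$, along which all constraints are active. It meets the coordinate planes only at $\bm{v}=(1,1,0)^{\top}$ and $\bm{w}=(0,0,4)^{\top}$. These are thus the only extreme points of its intersections with the orthants, and $\V\subseteq\{\bm{v},\bm{w}\}$. We have $\SOL(0)=\{\bm{w}\}$, $s=1$ and $\tilde r=1$. From $\|\bm{v}\|_p^p=2$ and $\|\bm{w}\|_p^p=4^p$, we obtain
\begin{equation*}
\SOL(p)=\begin{cases}
\{\bm{w}\}, & 0<p<\frac12,\\
\{\bm{v},\bm{w}\}, & p=\frac12,\\
\{\bm{v}\}, & \frac12<p<1.
\end{cases}
\end{equation*}
Here $\lambda_s=2$, so \eqref{defr} gives $r=4$ and \eqref{pstar} gives $p^*=\frac12$, which is the exact threshold. In contrast, the nonzero eigenvalues of $A^{\top}A$ are $16$ and $18$. Using $\lambda^*=16$ would give $r=\sqrt2$ and $p^*=1$, although $\SOL(\frac34)\not\subseteq\SOL(0)$.
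\end{example}

\section{Concluding remarks}\label{secconc}

We have given a short proof of the theorem of Yang, Chen and Xiang that, over a polyhedron, the $L_p$ solution set is constant and consists of sparsest points for all small $p>0$. The second-derivative test leaves finitely many candidates, Rolle's theorem leaves finitely many exponents at which their ranking can change, and sparsity follows in the limit. The same argument describes the solution set on all of $(0,1)$; see Theorem \ref{thmmain}. Theorem \ref{thmpstar} gives an explicit range of exponents for \eqref{incl}. Like the original proof, ours gives no explicit value of $\overline{p}$ in \eqref{stab}.

\end{document}
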